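# An Elementary Contraction Bound for Relaxed Plug-and-Play ADMM with a Strongly Convex Data Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xing, Katkovnik and Egiazarian state a contraction theorem for plug-and-play ADMM with a relaxation parameter $\beta\in(0,2]$. It assumes a differentiable, strongly convex data term and a denoiser with Lipschitz residual. We give a short proof for $0<\beta\le1$, with a strictly smaller factor when $\beta<1$. The proof uses the triangle inequality and one scalar estimate. It needs none of the theory of averaged operators behind the known proof for $\beta=1$. For each $\beta\in(1,2]$ the theorem is false as stated: we give an example that meets its convergence condition and diverges. Under the same assumptions, our proof supplies a corrected bound for all $\beta>0$, and the algorithm converges geometrically whenever this bound is below one.**

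***Index Terms*—Plug-and-play (PnP), alternating direction method of multipliers (ADMM), relaxation, contraction, image deblurring.**

## I. Introduction

Non-blind deblurring estimates an image $x\in\mathbb R^d$ from

$$y=Hx+n, \tag{1}$$

where the blur $H$ is known and $n$ is noise. PnP-ADMM [9] alternates a proximal step for a data term, such as $f(x)=\frac12\|Hx-y\|^2$, with a call to a denoiser $D_\sigma$.

Ryu *et al.* [7, Theorem 2] proved a contraction bound for this method when $f$ is strongly convex and $D_\sigma-I$ is Lipschitz. Their proof is the simplest earlier one that we know. It combines the negatively averaged operators of Giselsson [4] with the composition theorem for averaged operators [3], [5]. Shrestha and Fu [8] allow an additive error in the denoiser assumption. Briceño-Arias *et al.* [2] study Douglas–Rachford splitting with relaxed resolvents of two monotone operators.

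Xing *et al.* [10] relax the data step by a parameter $\beta\in(0,2]$ and call the method R-PnP-ADMM. Their Theorem III.1 extends the bound of [7] to this setting. They refer to the method of [7] and do not print a proof.

For a differentiable, strongly convex $f$ and a Lipschitz residual $D_\sigma-I$, this paper contributes:

1) A short, self-contained proof of [10, Theorem III.1] for $0<\beta\le1$, with an improved factor for $\beta<1$. The same argument gives a corrected factor for $\beta>1$.
2) A proof that the iterates of R-PnP-ADMM converge geometrically whenever our factor is less than one.
3) A counterexample to the stated theorem for each $\beta\in(1,2]$. The restriction $\beta\le1$ in the first item therefore cannot be removed.

## II. Method

### A. The relaxed iteration

Fix $\alpha>0$ and write

$$P(w)=\mathrm{Prox}_{\alpha f}(w)=\arg\min_x\Big\{\tfrac12\|x-w\|^2+\alpha f(x)\Big\}.$$

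Starting from $z^0,u^0$, R-PnP-ADMM computes

$$x^k=\beta P(z^{k-1}-u^{k-1})+(1-\beta)(z^{k-1}-u^{k-1}), \tag{2}$$

$$z^k=D_\sigma(x^k+u^{k-1}), \tag{3}$$

$$u^k=u^{k-1}+x^k-z^k. \tag{4}$$

A fixed point is a triple $(x^*,z^*,u^*)$ left unchanged by these updates.

### B. The operator and the claimed factor

The theorem in [10] concerns the operator

$$T_\beta=(1-\tfrac\beta2)I+\tfrac12(2D_\sigma-I)\circ\big(\beta(2P-I)\big)+D_\sigma\circ\big((1-\beta)I\big)-(1-\beta)I.$$

In terms of the residual $E=D_\sigma-I$, this is

$$T_\beta(x)=(1-\beta)x+\beta P(x)+E\big(\beta(2P(x)-x)\big)+E\big((1-\beta)x\big). \tag{5}$$

Let $\psi$ be the strong convexity constant of $f$, let $\epsilon$ be a Lipschitz constant of $E$, and put $a=\alpha\psi$. The factor claimed for $T_\beta$ is

$$\delta_\beta=(1+2\epsilon)\left(\frac{\beta+a-\beta a+2\epsilon\beta a}{\beta+a+2\epsilon\beta a}+\frac{1-\beta}{2}\right)-\epsilon, \tag{6}$$

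and the claimed convergence condition is $\delta_\beta<1$. With $b=1+2\epsilon a$, the first fraction in (6) equals $1-\beta a/(a+\beta b)$. Hence

$$\delta_\beta=1+\epsilon+(1+2\epsilon)\left(\frac{1-\beta}{2}-\frac{\beta a}{a+\beta b}\right). \tag{7}$$

The strict inequalities in [10] can hold only for distinct points, and we read them that way.

## III. Analysis

### A. Contraction bound

We use the assumptions of [10], except that the second need not be strict.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $\psi$-strongly convex, with $\psi>0$.*

**Assumption 2.** *For some $\epsilon>0$ and all $x,x'\in\mathbb R^d$, we have $\|E(x)-E(x')\|\le\epsilon\|x-x'\|$.*

Define

$$\kappa=\epsilon+\frac1{1+a+2\epsilon a},\qquad \rho_\beta=(1+\epsilon)|1-\beta|+\beta\kappa. \tag{8}$$

**Theorem III.1** (Contraction bound)**.** *Under Assumptions 1 and 2, for every $\beta>0$ and all $x\ne x'$,*

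$$\|T_\beta(x)-T_\beta(x')\|<\rho_\beta\|x-x'\|. \tag{9}$$

*If $0<\beta\le1$, then $\rho_\beta\le\delta_\beta-\frac14(1+2\epsilon)(1-\beta)$. In particular, for these $\beta$, inequality (9) holds with $\delta_\beta$ in place of $\rho_\beta$.*

*Proof.* Let $h=x-x'$ and $p=P(x)-P(x')$. By (5) and the triangle inequality,

$$\|T_\beta(x)-T_\beta(x')\|\le(1+\epsilon)|1-\beta|\,\|h\|+\beta\big(\|p\|+\epsilon\|2p-h\|\big).$$

So (9) follows once we show

$$\|p\|+\epsilon\|2p-h\|<\kappa\|h\|. \tag{10}$$

The optimality condition $x=P(x)+\alpha\nabla f(P(x))$ shows that $p\neq0$. Together with strong convexity, it gives $\langle p,h\rangle\ge(1+a)\|p\|^2$. Rescale $h$ and $p$ so that $\|h\|=1$, and put $s=\|p\|$. Then $0<s\le1/(1+a)$ by Cauchy–Schwarz, and

$$\|2p-h\|^2=1-4\langle p,h\rangle+4s^2\le1-4as^2. \tag{11}$$

Since $\sqrt{1-2t}<1-t$ for $0<t\le\frac12$, we get $\|2p-h\|<1-2as^2$. Therefore

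$$s+\epsilon\|2p-h\|<\epsilon+s(1-2\epsilon as)\le\epsilon+\frac{s}{1+2\epsilon as}\le\kappa,$$

where the last two steps use $1-t\le1/(1+t)$ for $t\geq 0$ and $1/s\ge1+a$. This proves (10), and hence (9).

For $0<\beta\le1$, definition (8) reads $\rho_\beta=1+\epsilon-(1+2\epsilon)\beta a/(a+b)$. Subtracting this from (7) gives

$$\delta_\beta-\rho_\beta=(1+2\epsilon)(1-\beta)\left(\frac12-\frac{\beta ab}{(a+\beta b)(a+b)}\right).$$

As $a+\beta b\ge\beta(a+b)$, the last fraction is at most $ab/(a+b)^2\le\frac14$. ∎

For $0<\beta\le1$, this is the full contraction statement of [10, Theorem III.1]. If $\delta_\beta<1$, Banach's theorem gives a unique fixed point of $T_\beta$ and geometric convergence to it. The proof is unchanged if the scalars $\beta$ and $1-\beta$ in (5) are read as standing outside $E$.

### B. Convergence of the iterates

In [10], the contraction bound is also used to conclude that the algorithm converges. This needs a further argument, because (2)–(4) lead to a different operator, in which the denoiser acts first. The order matters in general for Douglas–Rachford operators [1].

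We show that (10) also controls this second operator. The tool is Ptolemy's classical inequality: for $A,B,C\in\mathbb R^d$,

$$\|A-B\|\,\|C\|\le\|A-C\|\,\|B\|+\|B-C\|\,\|A\|. \tag{12}$$

It is immediate if one of the vectors is zero. Otherwise it is the triangle inequality for $A/\|A\|^2$, $B/\|B\|^2$ and $C/\|C\|^2$, since the distance between the first two is $\|A-B\|/(\|A\|\|B\|)$, and likewise for the other pairs.

**Corollary III.2** (Convergence of R-PnP-ADMM)**.** *Let Assumptions 1 and 2 hold, with $\beta>0$ and $\rho_\beta<1$. Then (2)–(4) have a unique fixed point, and from any initialization the iterates converge to it with error $O(\rho_\beta^k)$. This applies in particular when $0<\beta\le1$ and $\delta_\beta<1$.*

*Proof.* Put $W=I+2E$ and $v^k=x^k+u^{k-1}$. For $k\ge1$, (3) and (4) give $z^k=D_\sigma(v^k)$, $u^k=-E(v^k)$ and $z^k-u^k=W(v^k)$. By (2),

$$v^{k+1}=S_\beta(v^k),\qquad S_\beta=(1-\beta)D_\sigma+\beta(P\circ W-E). \tag{13}$$

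For two points $v,v'$, set

$$g=v-v',\quad e=E(v)-E(v'),\quad w=g+2e,\quad q=P(W(v))-P(W(v')).$$

We claim that $\|q-e\|\le\kappa\|g\|$. If $w=0$, then $W(v)=W(v')$, so $q=0$ and the claim follows from $\epsilon\le\kappa$. Otherwise, apply (12) to $(A,B,C)=(g,\,w-2q,\,w)$, and then (10) to the points $W(v),W(v')$:

$$\|q-e\|\,\|w\|\le\|e\|\,\|2q-w\|+\|q\|\,\|g\|\le\big(\|q\|+\epsilon\|2q-w\|\big)\|g\|\le\kappa\|w\|\,\|g\|.$$

This proves the claim. Since $D_\sigma$ is $(1+\epsilon)$-Lipschitz, $S_\beta$ is $\rho_\beta$-Lipschitz.

By Banach's theorem, $v^k$ converges with error $O(\rho_\beta^k)$ to the unique fixed point of $S_\beta$. The vectors $z^k$, $u^k$ and $x^{k+1}=S_\beta(v^k)+E(v^k)$ are Lipschitz functions of $v^k$, so they converge at the same rate. By continuity, their limits form a fixed point of (2)–(4). Conversely, any fixed triple is determined by $x^*+u^*$, which is fixed by $S_\beta$. This gives uniqueness. ∎

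For deblurring, $\psi$ is the least eigenvalue of $H^TH$, which must be positive. The Fourier update in [10, (10)], with parameter $\mu$, corresponds to $\alpha=1/\mu$. The value $\alpha=1/(2\mu)$ quoted in [10] also gives a valid guarantee, because $\rho_\beta$ decreases as $\alpha$ grows.

## IV. Evaluation

**Failure of the stated theorem for $\beta>1$.** A scalar example shows that neither the factor nor the convergence condition of [10] extends to over-relaxation.

**Proposition IV.1.** *For every $\beta\in(1,2]$ there are $\alpha$, $f$ and $D_\sigma$ satisfying Assumptions 1 and 2, the latter strictly for distinct points, such that $\delta_\beta<1$ but $T_\beta=S_\beta=tI$ with $t>1$. The iterates (2)–(4) are then unbounded whenever $x^1+u^0\ne0$.*

*Proof.* In dimension one, take $f(x)=\psi x^2/2$ and $D_\sigma=(1+\eta)I$. Then $P=I/(1+a)$, and (5) and (13) give $T_\beta=S_\beta=tI$ with

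$$t=1+\eta-(1+2\eta)\frac{\beta a}{1+a}. \tag{14}$$

Choose $\epsilon=(\beta-1)/2$, $\eta=\epsilon/2$, $\alpha=1$ and $\psi=a=\epsilon/6$. By (7),

$$\delta_\beta<1+\epsilon-(1+2\epsilon)\epsilon=1-2\epsilon^2<1.$$

On the other hand, $(1+2\eta)\beta\le3$, so $t>1+\epsilon/2-3a=1$. Finally, $z^k=(1+\eta)t^{k-1}(x^1+u^0)$. ∎

The claimed factor can even be negative: $\beta=2$, $a=2$ and $\epsilon=\frac14$ give $\delta_\beta=-\frac12$.

**Comparison of the factors.** At $\beta=1$, both $\rho_1$ and $\delta_1$ equal $\kappa$, which is the factor in [7]. For $\beta<1$, our bound covers more cases. For example, $\beta=\frac12$, $a=2$ and $\epsilon=\frac14$ give $\rho_\beta=\frac78$, while $\delta_\beta=\frac98$. In general, $\rho_\beta<1$ holds exactly when

$$\frac{\epsilon}{1+\epsilon-\kappa}<\beta<\frac{2+\epsilon}{1+\epsilon+\kappa}.$$

When $\kappa<1$, this interval contains $1$ and so permits some over-relaxation.

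For $\beta\ge1$, take $\eta=\epsilon$ in (14) and let $a\to\infty$. Both $|t|$ and $\rho_\beta$ tend to $(1+2\epsilon)\beta-(1+\epsilon)$, so the corrected factor is sharp in this limit. We do not claim that it is optimal for finite $a$.

**Comparison of the proofs.** The route of [7], which treats $\beta=1$, has four stages:

1) Show that $I-2P$ is averaged.
2) Show that $(2D_\sigma-I)/(1+2\epsilon)$ is averaged.
3) Apply the composition theorem, keeping track of signs.
4) Undo the rescaling to obtain a Lipschitz constant.

Our proof shares only the standard inequality (11), which is the content of the first stage and appears in [4]. The remaining stages are replaced by the triangle inequality and the scalar estimate following (11). The denoiser assumption is used directly, and all values of $\beta$ are handled together. The inversion behind (12) is classical, and it is also used to analyze splitting methods through scaled relative graphs [6].

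## V. Conclusion

For a differentiable, strongly convex data term and a denoiser with Lipschitz residual, the single estimate (10) bounds both the operator of [10] and the operator that generates the R-PnP-ADMM iterates. It proves the theorem of [10] for $0<\beta\le1$, with a smaller factor when $\beta<1$. For each $\beta\in(1,2]$ the stated theorem is false, and $\rho_\beta$ is a valid replacement for its factor.
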